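# When Can Pretrained Filters Prevent Model Collapse? Linear Lifetime under One Filter, Exponential Lifetime under a Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) propose to prevent model collapse by training a data filter until the retraining map contracts. They assume that such a filter exists. We determine when it does, for every regular minimal exponential family fitted by maximum likelihood, and find three cases. In the first, one frozen filter contracts. In the second, every frozen filter fails, but a fixed cycle of filters contracts. In the third, no cycle contracts.

Our main theorem covers the last two cases. With $n$ retained samples per generation, **under every frozen filter the model leaves every compact parameter set within $O(n)$ generations in expectation**. This is the order reached without filtering, whereas a contracting cycle lasts $e^{\Omega(n)}$ generations. The Gaussian with unknown mean and covariance belongs to the second case, and two alternating filters suffice for it in every dimension.

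## 1. Introduction

### 1.1 The Challenge of Filtering Synthetic Data

A generative model retrained on its own output eventually loses the distribution it started from (Shumailov et al., 2024). A common remedy is to train a quality classifier once and use it to screen all later synthetic data. We ask what such a classifier can achieve if it is designed with perfect knowledge of the true distribution.

### 1.2 Foundations: Models, Filters, and Recursive Training

- **Model:** an exponential family with sufficient statistic $T\in\mathbb R^p$, indexed by the mean $m$ of $T$.
- **Frozen filter:** a fixed function $g$ from data points to $[0,1]$.
- **Workflow:** in generation $t=1,2,\dots$:
  1. Draw candidates $X$ from the model $m_{t-1}$.
  2. Accept each independently with probability $g(X)$, until $n_t$ are accepted.
  3. Let $m_t$ be the average of $T$ over the accepted points. This is the maximum likelihood fit.

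A **cycle** uses frozen filters $g_1,\dots,g_k$ in rotation, one per generation. It receives no information about the current model.

### 1.3 The Prevailing Solutions

Without filtering, Xu et al. (2025) show that superlinear sample growth prevents collapse, and Suresh et al. (2024) give collapse rates for several models. Turgeman and Tirer (2026) give a sharp Gaussian criterion when fresh real data keep arriving.

The results on filtering point in both directions. Han et al. (2025) prove convergence from a contraction assumption and vanishing noise. They propose a neural filter for exponential families and test it on Gaussian means. Yi et al. (2025) prove contraction for a verifier in linear regression. On the other hand, Ferbach et al. (2024) show that reward-based curation concentrates a model on reward maximizers, and Qiao et al. (2026) prove Gaussian variance collapse under selection toward a target point. Falahati et al. (2026) study mixtures of rewards as a way to retain diversity. These works treat particular selection rules or assume contraction. They do not determine what an arbitrary filter can achieve with finite samples.

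The workflow is also an estimation-of-distribution algorithm (Brookes et al., 2019). For univariate binary models, Doerr and Zheng (2020) give sharp bounds on the drift time of a neutral bit. We allow general families and arbitrary selection.

### 1.4 Our Approach

The population update climbs the filter's acceptance probability. For $N(\mu,\sigma^2)$, that probability solves the heat equation in $(\mu,\sigma^2)$, whatever the filter. It therefore has no strict local maximum.

This observation alone gives no lifetime bound. Critical sets can be highly degenerate, the sampling noise can be singular, and the chain is not reversible. We show that the chain is nearly reversible, transfer its energy to a smooth measure, and control that measure by resolution of singularities.

The positive result rests on the identity $(I+\varepsilon S)(I-\varepsilon S)=I-\varepsilon^2S^2$. Two steps that each expand some direction can contract together. This is the idea of alternating-gradient focusing (Courant et al., 1952).

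### 1.5 Summary of Contributions

- **A sharp limit on frozen filters.** Under an explicit condition on $T$, no frozen filter improves the order of the lifetime (Theorem 2.4).
- **A complete classification.** We characterize the families that admit a contracting filter and those that admit a contracting cycle (Theorem 2.6).
- **An exponential separation.** For Gaussian and fully connected Ising models, surviving $H$ generations takes $\Omega(H)$ samples per generation with any frozen filter, and $O(\log H)$ with a cycle (Corollary 2.8).

## 2. Mathematical Modeling and Deduction

### 2.1 Mathematical Modeling

**Assumption 2.1 (Regular minimal family).** The densities are $\exp(\theta\cdot T-\Phi(\theta))$ with respect to a measure $\nu$. The set $\Theta=\{\Phi<\infty\}$ is open and nonempty. No nonzero affine function of $T$ vanishes almost everywhere.

Then $\nabla\Phi$ is an analytic diffeomorphism onto an open convex set $\mathcal M$ (Brown, 1986). Write $\theta(x)$ for its inverse and $P_x$ for the model with mean $x\in\mathcal M$. The true mean is $m^*$.

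A filter is any measurable $g$ with values in $[0,1]$ that is not almost everywhere zero. Its acceptance probability and population map are

$$Z(x)=\int g\,dP_x,\qquad F(x)=\frac1{Z(x)}\int gT\,dP_x .$$

The weighted estimator of Han et al. has the same population map.

The **lifetime** in a compact set $\mathcal B\subset\mathcal M$ is $\tau_{\mathcal B}=\inf\{t\ge0:m_t\notin\mathcal B\}$. If $m_t\notin\mathcal M$, the fit is degenerate and the process stops. We write $\mathbb E_x$ for expectation when $m_0=x$.

**Definition 2.2 (Types).** Let $\mathcal L=\operatorname{span}(1,T_1,\dots,T_p)$, with functions identified almost everywhere.

- The family is **quadric** if $T^\top AT\in\mathcal L$ for some nonzero $A\succeq0$.
- The family **splits** if $1_E\mathcal L\subset\mathcal L$ for some event $E$ with $0<P_{m^*}(E)<1$.

A split family is quadric, because $1_E\in\mathcal L$ and $1_E^2=1_E$. The family has **Type I** if it is not quadric, **Type II** if it is quadric but does not split, and **Type III** if it splits. The type does not depend on $m^*$.

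**Definition 2.3 (Contraction and traps).** Consider a cycle whose population maps $F_j$ take values in $\mathcal M$, and put $G=F_k\circ\dots\circ F_1$. A single filter is the case $k=1$.

- The cycle **contracts at $m^*$** if every $F_j$ fixes $m^*$ and $G'(m^*)^\top P\,G'(m^*)\prec P$ for some $P\succ0$.
- A **trap** is a nonempty compact $\mathcal B\subset\mathcal M$ with $G(\mathcal B)\subset\operatorname{int}\mathcal B$.

A contracting cycle has a trap. So does a filter whose population map satisfies Assumptions 2.3 and 2.5 of Han et al. near the target: take a small sublevel set of their Lyapunov function.

### 2.2 Main Theoretical Results

**Theorem 2.4 (Lifetime under a frozen filter).** Let the family have Type II or III, and let $n_t=n$.

(a) For every filter and every compact $\mathcal B\subset\mathcal M$, there are $C,n_0$ such that

$$\sup_x\mathbb E_x\tau_{\mathcal B}\le Cn\qquad(n\ge n_0).$$

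(b) For every $\alpha>0$, there are a closed ball $\mathcal B$ of positive radius about $m^*$ and constants $C,n_0$ such that

$$\sup_{g:\,Z(m^*)\ge\alpha}\ \sup_x\mathbb E_x\tau_{\mathcal B}\le Cn^2\qquad(n\ge n_0).$$

**Remark 2.5.** The order in (a) is optimal. For $g\equiv1$, the stopped process is a martingale with increments of variance $O(1/n)$. Doob's inequality gives $\mathbb E_x\tau_{\mathcal B}\ge cn$ for $x\in\operatorname{int}\mathcal B$. Thus **a frozen filter gains at most a constant factor over no filter**. Part (b) allows the filter to be tuned to $n$.

**Theorem 2.6 (Classification).** For every target $m^*$:

1. In Type I, a single filter contracts at $m^*$.
2. In Type II, no single filter has a trap, but a cycle of at most $2p$ filters contracts at $m^*$.
3. In Type III, no cycle of any length has a trap.

Each filter constructed in parts 1 and 2 is a sigmoid of a quadratic polynomial in $T$, with $Z(m^*)=1/2$.

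### 2.3 The Estimation of Survival Probability

**Theorem 2.7.** Suppose a cycle contracts at $m^*$. There are $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, $|m_0-m^*|\le c\delta$ and $H\le\infty$,

$$\mathbb P\Big(\sup_{t\le H}|m_t-m^*|>\delta\Big)\le C\sum_{t=1}^H e^{-cn_t\delta^2}.$$

If $n_t/\log t\to\infty$, then $m_t\to m^*$ almost surely on the event that the error never exceeds $\delta$.

### 2.4 The Comparison with Sample Growth

**Corollary 2.8.** Let the family have Type II.

1. To stay in a small ball about $m^*$ for $H$ generations with probability $1/2$, a constant $n=O(\log H)$ suffices with a suitable cycle started at $m^*$. With any given frozen filter and $n\ge n_0$, one needs $n\ge cH$.
2. Let $n_t\to\infty$. Suppose that $n_t=o(t)$ and is constant on each block $[2^j,2^{j+1})$, or that $n_t=o(\sqrt t)$ and is nondecreasing. Then under every frozen filter the model almost surely leaves every compact set.

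*Proof.* Part 1 follows from Theorem 2.7, Theorem 2.4(a) and Markov's inequality. In part 2, there are time intervals $I$ on which $n_t$ has a constant value $n\ge n_0$, with $n/|I|$ arbitrarily small. The probability of surviving such an interval is at most $Cn/|I|$. ∎

## 3. Filter Architecture Design

An affine change of $T$ lets us assume that $m^*=0$ and that $T$ has covariance $I$ under $P_{m^*}$. Within the symmetric matrices, define

$$\mathcal N=\{A:T^\top AT\in\mathcal L\},\qquad \mathcal S=\mathcal N^\perp .$$

**Lemma 3.1.** For $S\in\mathcal S$ and small $|\varepsilon|$, there is a filter $g_{\varepsilon S}=1/(1+e^{-q})$, with $q$ quadratic in $T$, such that

$$Z(0)=\tfrac12,\qquad F(0)=0,\qquad F'(0)=I+\varepsilon S .$$

*Proof.* Let $V\subset L^2(P_{m^*})$ consist of the polynomials in $T$ of degree at most two. The functional $T^\top AT+b\cdot T+c\mapsto\operatorname{tr}(SA)$ is well defined on $V$, since $S\perp\mathcal N$. Let $h_S\in V$ represent it.

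The map $q\mapsto\operatorname{Proj}_V(1+e^{-q})^{-1}$ is $C^1$ on $V$. At $q=0$ it has value $1/2$ and derivative $\frac14\mathrm{Id}$. By the inverse function theorem it attains $\frac12(1+\varepsilon h_S)$. The accepted statistic then has mean $0$ and covariance $I+\varepsilon S$. Since $\theta'(0)=I$, this covariance equals $F'(0)$. ∎

**Construction.**

- **Type I:** choose $S\succ0$ in $\mathcal S$ and use $g_{-\varepsilon S}$.
- **Type II:** choose $S_1,\dots,S_k\in\mathcal S$ with no common null vector and $k\le p$. Cycle through $g_{\varepsilon S_1},g_{-\varepsilon S_1},\dots,g_{\varepsilon S_k},g_{-\varepsilon S_k}$.

Appendix A.2 shows that these choices are possible.

## 4. Examples

| Type | Families | Contracting design |
|---|---|---|
| I | Gaussian with known covariance; centered Gaussian; Poisson | One filter |
| II | Gaussian with unknown mean and covariance; von Mises–Fisher; fully connected Ising model with fields on at least three spins | A cycle only |
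| III | Unrestricted categorical distribution | None |

In the first row, $T$ is a homogeneous polynomial map, and no nonzero polynomial vanishes on the sample space. Comparing top degrees in $T^\top AT\in\mathcal L$ forces $A=0$ when $A\succeq0$.

In the second row, the quadric relations are $X_1^2\in\mathcal L$, $|X|^2=1$ and $X_1^2=1$. The first two families do not split, because $\mathcal L$ consists of continuous functions on a connected space. In the Ising model, multiplying a nonconstant element of $\mathcal L$ by a suitable monomial in $\mathcal L$ produces a cubic term. In the third row, $\mathcal L$ contains every function.

**Two filters suffice for Gaussians in every dimension.** Standardize the target. The functional $q\mapsto(\sum_i\partial_i^3q+\Delta^2q)(0)$ on quartic polynomials in $X$ vanishes on $\mathcal L$. Applying it entrywise to $TT^\top$ therefore gives some $S\in\mathcal S$. On the square of $a\cdot X+X^\top MX-\operatorname{tr}M$, the functional equals

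$$12\sum_i a_iM_{ii}+8(\operatorname{tr}M)^2+16\operatorname{tr}M^2 .$$

This quadratic form is nondegenerate: a vector in its kernel has $M_{ii}=0$, then $M=0$, then $a=0$. So $S$ is invertible, and the cycle $g_{\varepsilon S},g_{-\varepsilon S}$ contracts.

## 5. Discussion

### 5.1 Theoretical Implications

Gaussian mean estimation has Type I, which explains why filters succeed there. Fitting the covariance as well changes the type. No network capacity or amount of labeled data then makes a single filter contract.

Timing is essential to the remedy. Choosing among several filters at random for each candidate amounts to using their average, to which Theorem 2.4 applies.

### 5.2 Limitations

1. The dimension is fixed, and the constant in Theorem 2.4(a) depends on the filter. The theorem bounds exit times and does not identify a limiting distribution.
2. Theorem 2.4 concerns acceptance sampling with $n$ retained points. For soft weights, and for cycles in Type III, we prove only the population statements.
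3. The contraction is local, and its construction uses the reference parameter.

## 6. Conclusion

### 6.1 Summary

Two algebraic properties of the sufficient statistic decide what pretrained filters can do. A convex quadratic relation limits every frozen filter to a linear lifetime. A cycle restores an exponential lifetime whenever the family does not split.

### 6.2 Future Work

It remains open whether Corollary 2.8(2) extends to every schedule with $\sum_t1/n_t=\infty$.

## A. Appendix

### A.1 Proof of Theorem 2.4

The final iteration adapts the level-set and logarithmic arguments of De Giorgi and Moser (see Gilbarg and Trudinger, 2001, Chapter 8). Resolution of singularities has been applied to Langevin diffusions by Larsson (2026) and Wang and Zhu (2026).

Choose $r>0$ and a compact convex $\mathcal B'\subset\mathcal M$ containing the $3r$-neighborhood of $\mathcal B$. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$ and of the test functions.

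Put $f=\log Z$ and $\Psi(\theta)=\log\int ge^{\theta\cdot T}d\nu$. The function $f$ is analytic and $\Psi$ is convex. Let $\nu_n$ be the image of $(g\nu)^{\otimes n}$ under the average of $T$. The transition kernel is

$$K(x,dy)=e^{n(\theta(x)\cdot y-\Psi(\theta(x)))}\nu_n(dy).$$

Let $\Phi^*$ be the Legendre transform of $\Phi$, and write

$$D(y\|x)=\mathrm{KL}(P_y\|P_x)=\Phi^*(y)-\theta(x)\cdot y+\Phi(\theta(x)).$$

On $\mathcal M$, define

$$k(x,y)=e^{-nD(y\|x)},\qquad \gamma=e^{n\Phi^*}\nu_n,\qquad \pi=Z^n\gamma,\qquad \mu(dz)=n^{p/2}Z(z)^{2n}dz .$$

Then $K(x,dy)=Z(x)^{-n}k(x,y)\gamma(dy)$ on $\mathcal M$. On $\mathcal B'$, the map $F$ is Lipschitz and

$$c|x-y|^2\le D(y\|x)\le C|x-y|^2,\qquad |D(y\|x)-D(x\|y)|\le C|x-y|^3,\tag{1}$$

$$\int|y-F(x)|^2K(x,dy)\le C/n,\qquad \nabla f(x)=\theta'(x)(F(x)-x).\tag{2}$$

Below, $\phi\ge0$ is bounded, measurable and zero outside $\mathcal B$, and $\|\phi\|$ is its $L^2(\pi)$ norm. For a constant $R$ chosen in Lemma A.2, set

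$$\mathcal D(\phi)=\int\phi\,(\phi-K\phi)\,d\pi,\qquad 
\mathcal E(\phi)=\iint_{\substack{x,y\in\mathcal B'\\|x-y|\le4R/\sqrt n}}(\phi(x)-\phi(y))^2\,d\gamma\,d\gamma .$$

**Lemma A.1 (Near reversibility).** There is a constant $C_0$ such that

$$\mathcal D_+(\phi):=\mathcal D(\phi)+C_0\|\phi\|^2/n\ \ge\ c\,\mathcal E(\phi)+\|\phi\|^2/n .$$

*Proof.* Partition $\mathcal B$ into cells $J$ using a grid of cubes of diameter $n^{-1/2}$. By (1), every $x\in J$ satisfies

$$\gamma(J)\le CZ(x)^nK(x,J).\tag{3}$$

Fix $c'>0$. Summing the Gaussian factor over the grid, and then using Cauchy–Schwarz and (3), gives

$$\iint\phi(x)\phi(y)e^{-c'n|x-y|^2}d\gamma\,d\gamma
\le C\sum_J\Big(\int_J\phi\,d\gamma\Big)^2
\le C\int\phi(x)^2K\big(x,B(x,n^{-1/2})\big)\,d\pi,\tag{4}$$

where $B(x,\cdot)$ denotes a closed ball.

Write $\check k(x,y)=k(y,x)$. We have $\pi(dx)K(x,dy)=k\,d\gamma\,d\gamma$ and $K(x,\mathcal B')\le1$. Symmetrizing over $\mathcal B'\times\mathcal B'$ yields

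$$2\mathcal D(\phi)\ge\iint\Big[\big(\phi(x)\sqrt k-\phi(y)\sqrt{\check k}\big)^2-\phi(x)\phi(y)\big(\sqrt k-\sqrt{\check k}\big)^2\Big]d\gamma\,d\gamma .$$

By (1),

$$\big(\sqrt k-\sqrt{\check k}\big)^2\le Cn^2|x-y|^6e^{-cn|x-y|^2}\le Cn^{-1}e^{-c'n|x-y|^2}.$$

So (4) bounds the subtracted integral by $C\|\phi\|^2/n$. When $|x-y|\le4R/\sqrt n$, both $k$ and $\check k$ are at least $c$, and hence

$$(\phi(x)-\phi(y))^2\le C\big(\phi(x)\sqrt k-\phi(y)\sqrt{\check k}\big)^2+Cn^{-1}\phi(x)^2k .$$

Integrating proves the lemma. ∎

**Lemma A.2 (Transfer to a smooth measure).** For a suitable $R$, every $\phi$ has a $C^1$ companion $\bar\phi$, supported within distance $2r$ of $\mathcal B$, with $0\le\bar\phi\le\sup\phi$ and

$$\|\phi\|^2\le C\int\bar\phi^2d\mu+C\mathcal E(\phi)+2\mathcal D(\phi),\tag{5}$$

$$\int|\nabla\bar\phi|^2d\mu\le Cn\,\mathcal E(\phi)+\|\phi\|^2/n,\qquad \int\bar\phi\,d\mu\le C\int\phi\,d\pi .\tag{6}$$

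*Proof.* Let $\mathcal C=\{x\in\mathcal B:|F(x)-x|\le R_0/\sqrt n\}$. For $x\in\mathcal B\setminus\mathcal C$, Chebyshev's inequality gives $K(x,B(x,n^{-1/2}))\le C/(R_0-1)^2$. For large $R_0$, (4) therefore gives

$$\int\phi K\phi\,d\pi\le C\|\phi1_{\mathcal C}\|^2+\tfrac12\|\phi\|^2,$$

and so

$$\|\phi\|^2\le C\|\phi1_{\mathcal C}\|^2+2\mathcal D(\phi).\tag{7}$$

Choose $R\ge R_0+\operatorname{Lip}F$ so that $K(z,B(F(z),R/\sqrt n))\ge1/2$ on $\mathcal B'$. Let $W_z=B(F(z),2R/\sqrt n)$. If $W_z$ meets $\mathcal B$, it lies in $\mathcal B'$. Otherwise $\phi$ vanishes on it.

Take a smooth $0\le\chi\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Put $\chi_z(y)=\chi(\sqrt n(y-F(z))/R)$ and

$$a(z)=\frac{\int\phi\chi_z\,K(z,dy)}{\int\chi_z\,K(z,dy)},\qquad
\omega(z)=\iint_{W_z^2}(\phi(x)-\phi(y))^2K(z,dx)K(z,dy).$$

Since $\int_{\mathcal B'}k(z,x)k(z,y)\,dz\le Cn^{-p/2}$, we have $\int_{\mathcal B'}\omega\,d\mu\le C\mathcal E(\phi)$. Jensen's inequality gives

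$$\int_{W_z}(\phi-a(z))^2K(z,dy)\le2\omega(z).\tag{8}$$

Differentiating the quotient,

$$\nabla a(z)=\frac{\int(\phi(y)-a(z))\big[\nabla_z\chi_z+n\chi_z\,\theta'(z)(y-F(z))\big]K(z,dy)}{\int\chi_z\,K(z,dy)} .$$

The bracket is supported on $W_z$ and is $O(\sqrt n)$. Thus $|\nabla a|^2\le Cn\,\omega$.

Convexity of $\Psi$ gives

$$f(y)-f(z)\ge(\theta(y)-\theta(z))\cdot(F(z)-y)+D(y\|z).$$

For $y\in W_z\cap\mathcal B$, it follows that $Z(z)^n\le Z(y)^ne^{C\sqrt n|y-z|}$. On this set, therefore,

$$K(z,dy)\mu(dz)=n^{p/2}Z(z)^nk(z,y)\,dz\,\gamma(dy)\le Cn^{p/2}e^{-cn|y-z|^2}dz\,\pi(dy).\tag{9}$$

Also $a(z)^j\le2\int_{W_z}\phi^jK(z,dy)$ for $j=1,2$. So (9) gives $\int_{\mathcal B'}a\,d\mu\le C\int\phi\,d\pi$. It also bounds the $\mu$-integral of $a^2$ over $\{z\in\mathcal B':\operatorname{dist}(z,\mathcal B)\ge r\}$ by $Ce^{-cnr^2}\|\phi\|^2$.

Let $\bar\phi=\zeta a$, where $\zeta$ is a smooth cutoff equal to $1$ within distance $r$ of $\mathcal B$ and zero beyond distance $2r$. The preceding bounds prove (6).

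Finally, let $y\in\mathcal C$ and $|z-y|\le n^{-1/2}$. Then $y\in W_z$ and $\zeta(z)=1$. By (2), $|\nabla f|\le C/\sqrt n$ between $y$ and $z$, so $Z(z)^nk(z,y)\ge cZ(y)^n$. The equality in (9), together with (8), gives

$$\|\phi1_{\mathcal C}\|^2\le C\int_{\zeta=1}\int_{W_z}\phi^2K(z,dy)\,\mu(dz)\le C\int\bar\phi^2d\mu+C\mathcal E(\phi).$$

Combining this with (7) proves (5). ∎

The next lemma is the only place where the quadric relation is used.

**Lemma A.3 (A Poincaré inequality uniform in $n$).** If $\psi\in C_c^1(\operatorname{int}\mathcal B')$ has support of diameter at most $\varrho$, then

$$\int\psi^2d\mu\le C\varrho^2\int|\nabla\psi|^2d\mu .$$

*Proof.* We work in the coordinate $\theta$, which changes only constants. Write the relation as $T^\top AT+b\cdot T+c_0=0$, with $0\ne A\succeq0$. Both $e^\Phi$ and $Ze^\Phi$ are annihilated by $\operatorname{tr}(A\nabla^2)+b\cdot\nabla+c_0$. With $\beta=b+2A\nabla\Phi$, this gives

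$$\operatorname{tr}(A\nabla^2f)+|A^{1/2}\nabla f|^2+\beta\cdot\nabla f=0 .$$

Put $N=2n$ and $Y=N|A^{1/2}\nabla f|$. Then

$$e^{-Nf}\operatorname{div}\big(e^{Nf}(NA\nabla f+\beta)\big)=(1-1/N)Y^2+2\operatorname{tr}(A\nabla^2\Phi)\ge\tfrac12Y^2+c .$$

Multiply by $\psi^2e^{Nf}$ and integrate by parts. With $\|\cdot\|_*$ the norm of $L^2(e^{Nf}d\theta)$,

$$\tfrac12\|Y\psi\|_*^2+c\|\psi\|_*^2\le C(\|Y\psi\|_*+\|\psi\|_*)\|\nabla\psi\|_* .$$

Thus $\|Y\psi\|_*\le C\|\nabla\psi\|_*$. Now integrate the divergence of $\psi^2e^{Nf}A(\theta-\theta_0)$, with $\theta_0$ in the support of $\psi$. This gives

$$\operatorname{tr}(A)\|\psi\|_*^2\le C\varrho\,\|\psi\|_*(\|\nabla\psi\|_*+\|Y\psi\|_*),$$

and the lemma follows. ∎

We need a much stronger inequality at all but boundedly many scales of volume. We first treat an elementary piece.

**Lemma A.4.** Let $\lambda$ be a probability measure on a cube of side $\epsilon$ in the positive orthant. Suppose it has a log-concave density in the coordinates $\log u_i$. Then, for $\psi$ that is $C^1$ on the closed cube,

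$$\operatorname{Var}_\lambda\psi\le C_p\,\epsilon^2\int|\nabla_u\psi|^2d\lambda .$$

*Proof.* Let $h$ be that density, rescaled so that $\sup h=1$. Integrals of $h$ are taken in logarithmic coordinates. Midpoint log-concavity, with one endpoint approaching the supremum, gives $\int\sqrt h\le2^p\int h$.

For independent $u,u'\sim\lambda$, put $u(s)=u^{1-s}(u')^s$ coordinatewise. This path has length at most $p\epsilon$. By symmetry and Cauchy–Schwarz,

$$\operatorname{Var}_\lambda\psi\le2\,\mathbb E\big(\psi(u)-\psi(u(\tfrac12))\big)^2\le2p\epsilon\,\mathbb E\int_0^{1/2}|\nabla\psi(u(s))|^2|\dot u(s)|\,ds .$$

For $s\le1/2$, log-concavity gives $h(u)h(u')\le h(u(s))\sqrt{h(u')}$. Substitute $w=u(s)$ for $u$. In logarithmic coordinates the Jacobian factor is at most $2^p$.

Fix $w$ and $u'$, and let $\delta_i=|\log(u_i'/w_i)|$. Then $|\dot u_i|\le2w_i\delta_i$.

- If $u_i'\ge w_i$, this is at most $2\epsilon$.
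- Otherwise $u_i\ge w_ie^{s\delta_i}$. Since $u$ lies in the cube, $s\le\epsilon/(w_i\delta_i)$.

In both cases $\int|\dot u_i|\,ds\le2\epsilon$ over the admissible $s$. Integrating over $w$ and $u'$ proves the claim. ∎

**Lemma A.5 (Few exceptional volumes).** There are a constant $d_0$ and nonempty sets $\Lambda_n\subset\mathbb R$, with $|\Lambda_n|\le C$, such that the following holds. Let $\psi\in C_c^1(\operatorname{int}\mathcal B')$, $0\le\psi\le1$ and $\int\psi\,d\mu\le v$. If $d=\operatorname{dist}(\log v,\Lambda_n)\ge d_0$, then

$$\int\psi^2d\mu\le Cd^{-2}\int|\nabla\psi|^2d\mu+Ce^{-d/2}v .$$

*Proof.* We use Hironaka's theorem in the following form (Hironaka, 1964; Watanabe, 2009, Theorem 2.3). Let $f$ be analytic and nonconstant near $z_0$. There is a proper analytic map $\rho$ from a $p$-manifold onto a neighborhood of $z_0$, which is an isomorphism over $\{f\ne f(z_0)\}$. At each point of $\rho^{-1}(z_0)$ there are coordinates in which $f\circ\rho-f(z_0)=\pm u^a$ and $\det\rho'$ is $u^b$ times a nonvanishing analytic function. Here $a,b$ are multi-indices.

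By compactness, rescaling and splitting into orthants, we obtain finitely many analytic charts $\rho:[0,1]^p\to\mathcal M$. Each is injective on $(0,1]^p$, their images of $[0,\frac12]^p$ cover $\mathcal B'$, and

$$f\circ\rho=c_\rho+su^a,\qquad |\det\rho'|\asymp u^b,$$

where $s\ne0$ and $a\ne0$. If $f$ is constant, use affine charts with $s=0$ and $a=b=0$ instead.

Fix a chart and put $N=2n$. The pullback of $\mu$ is comparable to

$$\tilde\mu(du)=n^{p/2}e^{Nc_\rho+Nsu^a}u^b\,du .$$

Write $\tilde\psi=\psi\circ\rho$, so that $|\nabla\tilde\psi|\le C|\nabla\psi|\circ\rho$. Let $L$ exceed a large constant.

*The region $N|s|u^a>L$.* Choose $i$ with $a_i\ge1$. Take a smooth cutoff $\chi\ge0$, equal to $1$ on $[0,\frac12]^p$ and zero near the faces $u_j=1$. Integrate by parts using $u_i\partial_ie^{Nsu^a}=a_iNsu^ae^{Nsu^a}$. The factor $u_i$ removes the boundary term at $0$. We obtain

$$L\int_{N|s|u^a>L}\chi\tilde\psi^2d\tilde\mu\le\int N|s|u^a\chi\tilde\psi^2d\tilde\mu\le C\int(\tilde\psi^2+\tilde\psi|\nabla\tilde\psi|)\,d\tilde\mu .\tag{10}$$

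*The region $N|s|u^a\le L$.* Let $\epsilon=1/\lceil e^{(2^{|a|}+1)L}\rceil$, and divide $[0,1]^p$ into the cubes $\prod_i[k_i\epsilon,(k_i+1)\epsilon]$. For one cube, let $I=\{i:k_i=0\}$. Define its *piece* $Q$ to be the subset where

$$N|s|\prod_{i\in I}u_i^{a_i}\prod_{i\notin I}(k_i\epsilon)^{a_i}\le L .$$

The pieces cover the region, and $N|s|u^a\le2^{|a|}L$ on each. In logarithmic coordinates, $Q$ is convex and $u^bdu$ has log-linear density. Apply Lemma A.4 and then restore the factor $e^{Nsu^a}$. This multiplies the Poincaré constant by at most $e^{2^{|a|+1}L}$. So every nonempty piece satisfies

$$\int_Q\tilde\psi^2d\tilde\mu\le CL^{-2}\int_Q|\nabla\tilde\psi|^2d\tilde\mu+\frac{(\int_Q\tilde\psi\,d\tilde\mu)^2}{\tilde\mu(Q)} .\tag{11}$$

We next locate the volumes of the pieces. If $a_I\ne0$, define

$$V_I(t)=\int_{[0,1]^I}u^{b_I}\,1\{u^{a_I}\le t\}\,du .$$

Scaling one coordinate shows that $V_I(t)\le V_I(\lambda t)\le\lambda^CV_I(t)$ for $\lambda\ge1$. Rescaling the coordinates in $I$ by $\epsilon$ shows that $\int_Qu^bdu=e^{O(L)}V_I(t)$ for some $t\in[1/N,e^{CL}/N]$.

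If $a_I=0$, a nonempty piece is a whole cube, and we set $V_I\equiv1$. In both cases,

$$\log\tilde\mu(Q)=\tfrac p2\log n+Nc_\rho+\log V_I(1/N)+O(L).$$

Let $\Lambda_n$ collect these main terms over all charts and all subsets $I$. This set has bounded size and does not depend on $L$.

The last term of (11) is at most

$$C\min\{\tilde\mu(Q),\,v^2/\tilde\mu(Q)\}\le Cve^{-d+CL}.$$

There are at most $e^{CL}$ pieces. Summing (10) and (11) over pieces and charts gives, with norms in $L^2(\mu)$,

$$\|\psi\|_\mu^2\le\frac CL\big(\|\psi\|_\mu^2+\|\psi\|_\mu\|\nabla\psi\|_\mu\big)+\frac C{L^2}\|\nabla\psi\|_\mu^2+Cve^{-d+CL}.$$

Take $L=d/(2C)$. For large $d_0$, Young's inequality absorbs the terms containing $\|\psi\|_\mu$. ∎

**Completion of part (a).** Fix a finite horizon $H$. Put

$$U(x)=\mathbb E_x(\tau_{\mathcal B}\wedge H),\qquad U^*=\sup U,\qquad w=U^*-U .$$

Then $w\ge0$, $w=U^*$ outside $\mathcal B$, and $Kw\le w+1$ on $\mathcal B$. For $\ell\le U^*$, let $v(\ell)=\pi(w<\ell)$. We give two ways to reduce $v=v(\ell)>0$ by a factor of four.

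*Step 1: away from the exceptional volumes.* Let $\phi=(\ell-w)_+$. Jensen's inequality gives $K\phi\ge\phi-1$ on $\mathcal B$, so $\mathcal D(\phi)\le\|\phi\|\sqrt v$.

Suppose $d=\operatorname{dist}(\log v,\Lambda_n)$ exceeds a large constant $d_1$. Apply Lemma A.5 to $\bar\phi/\ell$, whose integral is at most $Cv$. With Lemmas A.1 and A.2, this gives

$$\|\phi\|^2\le C(1+n/d^2)\,\mathcal D_+(\phi)+Ce^{-d/2}\ell^2v .$$

For large $d_1$ and $n$, the term $C_0\|\phi\|^2/n$ in $\mathcal D_+$ is absorbed on the left. Hence $\|\phi\|\le C(1+n/d^2+e^{-d/4}\ell)\sqrt v$. By Chebyshev's inequality,

$$v\big((1-Ce^{-d/4})\ell-C(1+n/d^2)\big)\le v(\ell)/4 .\tag{12}$$

Enlarge $d_1$ so that $Ce^{-d_1/4}\le1/2$.

*Step 2: at any volume.* Lemmas A.2 and A.3 give, for every $\phi$,

$$\|\phi\|^2\le Cn\,\mathcal E(\phi)+4\max\{\mathcal D(\phi),0\}.\tag{13}$$

Let $M\ge2$ be a constant to be chosen, put $\kappa=\ell/(e^M-1)$, and suppose $\kappa\ge n$. Define

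$$h(s)=\frac1M\log_+\frac{\ell+\kappa}{s+\kappa},\qquad \phi=h(w)\in[0,1].$$

For $0\le s<\ell$ and $t\ge0$,

$$h(t)-h(s)\ge h'(s)(t-s)+\tfrac M2\,(h(s)-h(t))_+^2 .$$

For $t\le s$ this is convexity. For $t>s$, put $\Delta=M(h(s)-h(t))$ and use $(t-s)/(s+\kappa)\ge e^\Delta-1\ge\Delta+\Delta^2/2$.

Set $s=w(x)$ and $t=w(y)$, and integrate against $\phi(x)\pi(dx)K(x,dy)$. Since $\mathcal D(\phi)\ge-C_0v/n$ by Lemma A.1,

$$\frac M2\iint\phi(x)(\phi(x)-\phi(y))_+^2K(x,dy)\pi(dx)\le\frac v{M\kappa}-\mathcal D(\phi)\le\frac{Cv}n .$$

We have $(\phi(x)^2-\phi(y)^2)_+^2\le4\phi(x)(\phi(x)-\phi(y))_+^2$. The pairs defining $\mathcal E$ form a symmetric set on which $k\ge c$. Therefore $\mathcal E(\phi^2)\le Cv/(Mn)$.

The function $h^2$ is convex, nonincreasing and $2/(M\kappa)$-Lipschitz. Jensen's inequality thus gives $\mathcal D(\phi^2)\le2v/(M\kappa)$. Applying (13) to $\phi^2$ yields $\int\phi^4d\pi\le Cv/M$, with $C$ independent of $M$.

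On $\{w<\kappa\}$ we have $\phi\ge1/2$. A large fixed $M$ therefore gives $v(\kappa)\le v(\ell)/4$. With $C_1=e^M-1$, we conclude that

$$v(\ell/C_1-n)\le v(\ell)/4 .\tag{14}$$

This also holds when $\kappa<n$, since its left side is then zero.

*Step 3: iteration.* Start at $\ell_0=U^*$. Let $d^{(i)}=\operatorname{dist}(\log v(\ell_i),\Lambda_n)$. Define $\ell_{i+1}$ as the argument on the left of (12) if $d^{(i)}>d_1$, and of (14) otherwise. Stop at the first $j$ with $v(\ell_j)\le z_0^{2n}/2$, where $z_0=\min_{\mathcal B}Z>0$.

By (3), $\pi(\mathcal B)\le Cn^{p/2}$, so $j\le Cn$. The numbers $\log v(\ell_i)$, $i<j$, are separated by at least $\log4$, and $|\Lambda_n|\le C$. Hence

$$\sum_{i<j}(1+d^{(i)})^{-2}\le C .$$

In particular, (14) is used a bounded number of times. The product of the factors multiplying $\ell$ in (12) and (14) is at least $c$, and the subtracted terms total at most $Cn$. Thus $\ell_j\ge cU^*-Cn$.

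For every $x\in\mathcal B$,

$$K(x,\{w<\ell_j\})\le z_0^{-2n}v(\ell_j)\le\tfrac12 .$$

So $w(x)+1\ge Kw(x)\ge\ell_j/2$. Since $\inf_{\mathcal B}w=0$, we get $\ell_j\le2$, and hence $U^*\le Cn$. No constant depends on $H$. Letting $H\to\infty$ proves (a).

**Completion of part (b).** Fix a closed ball $\mathcal B'\subset\mathcal M$ about $m^*$. Since $\Theta$ is open, there is an $\eta>0$ such that $dP_{m^*}/dP_x$ is bounded in $L^{1+\eta}(P_x)$, uniformly over $x\in\mathcal B'$. Hölder's inequality then bounds $Z$ below on $\mathcal B'$ in terms of $\alpha$. This in turn bounds the covariance of the accepted statistic and $\operatorname{Lip}F$.

The constants in Lemmas A.1–A.3 are therefore uniform over the filters considered. For $\mathcal B=B(m^*,r)$, they are also independent of small $r$, which affects only $n_0$. These lemmas give

$$\|\phi\|^2\le C(1+r^2n)\,\mathcal D_+(\phi).$$

For a small fixed $r$ and large $n$, absorption gives $\|\phi\|^2\le Cn\,\mathcal D(\phi)$. Taking $\phi=(\ell-w)_+$ as in Step 1, we get $v(\ell-Cn)\le v(\ell)/4$ at every level. The $O(n)$ iterations of Step 3 now give $U^*\le Cn^2$. ∎

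### A.2 Proof of Theorem 2.6

We use the normalization of Section 3.

**Type I.** Suppose $\mathcal S$ contained no positive definite matrix. Separating it from the open positive definite cone would give a nonzero $A\succeq0$ in $\mathcal S^\perp=\mathcal N$, so the family would be quadric. Hence some $S\succ0$ lies in $\mathcal S$. For small $\varepsilon>0$, the filter $g_{-\varepsilon S}$ contracts.

**Type II.** Suppose a single filter had a trap $\mathcal B$. Then $F(\mathcal B)$ has positive distance from the complement of $\mathcal B$. The accepted statistic has a uniformly bounded exponential moment on $\mathcal B$, so each step exits with probability at most $Ce^{-cn}$. This contradicts Theorem 2.4(a).

To construct the cycle, suppose that $\mathcal S$ has a common null vector $b\ne0$. Then $bu^\top+ub^\top\in\mathcal N$ for every $u$, which gives $(b\cdot T)\mathcal L\subset\mathcal L$. So every polynomial in $b\cdot T$ maps $\mathcal L$ into itself by multiplication.

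Since $\mathcal L$ is finite dimensional, $b\cdot T$ satisfies a polynomial equation and takes finitely many values. By minimality it takes at least two. The indicator of one value is a polynomial in $b\cdot T$, so the family splits. This is a contradiction.

We can therefore choose $S_1,\dots,S_k\in\mathcal S$, with $k\le p$, whose kernels meet only in $0$. The cycle of Section 3 has derivative

$$G'(0)=(I-\varepsilon^2S_k^2)\cdots(I-\varepsilon^2S_1^2).$$

For small $\varepsilon\ne0$, the $j$th factor fixes $\ker S_j$ and strictly shortens every other vector. A vector whose length is preserved by the product must lie in every kernel. Thus $\|G'(0)\|<1$.

**Type III.** Write $1_E=b\cdot T+c_0$, with $b\ne0$, and work in the coordinate $\theta$. A filter sends $\theta$ to $\theta'$ exactly when the two functionals

$$h\mapsto\int he^{\theta'\cdot T}d\nu\qquad\text{and}\qquad h\mapsto\int hge^{\theta\cdot T}d\nu$$

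are proportional on $\mathcal L$. Multiplication by $e^{s1_E}$ preserves $\mathcal L$. So the filter also sends $\theta+sb$ to $\theta'+sb$, and every cycle map $G$ commutes with translation along $b$.

Suppose $\mathcal B$ is a trap. Then $\mathcal A=\bigcap_tG^t(\mathcal B)$ is a nonempty compact subset of $\operatorname{int}\mathcal B$ with $G(\mathcal A)=\mathcal A$. For small $s>0$, the set $\mathcal A+sb$ lies in $\mathcal B$ and is also mapped onto itself. It is therefore contained in $\mathcal A$, which contradicts compactness. ∎

### A.3 Proof of Theorem 2.7

Put $e_t=m_t-m^*$, and let $\xi_t$ be $m_t$ minus its conditional mean given the past. Near $m^*$, every $F_j$ is Lipschitz and fixes $m^*$, and $G$ is a strict contraction in the $P$-norm. Summing the perturbations over successive cycles gives $\lambda<1$ and $\delta_0>0$ such that

$$|e_t|\le C\lambda^t|e_0|+C\sum_{s=1}^t\lambda^{t-s}|\xi_s|\tag{15}$$

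whenever $|e_0|,\dots,|e_{t-1}|\le\delta_0$.

For small $c$, a first exit from the $\delta$-ball therefore requires $|\xi_s|>c\delta$ at some step that starts inside it. The accepted statistic has a uniformly bounded exponential moment there. Bernstein's inequality bounds the conditional probability of this event by $Ce^{-cn_s\delta^2}$. A union bound proves the first claim.

If $n_t/\log t\to\infty$, the same tail bound and the Borel–Cantelli lemma give $\xi_t\to0$ almost surely on the event of no exit. Then (15) gives $e_t\to0$. ∎
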